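# Finite-time averaging versus privacy under state decomposition and external input: a sharp threshold for one observed agent

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study what one scalar signal reveals in average consensus with state decomposition and external input, the averaging step of a recent privacy-preserving optimization algorithm. We assume a strongly connected digraph with $n\ge2$ agents and $m$ edges, constant weights and exact arithmetic. An observer knows the graph but not the weights, and records only the states, or only the messages, of one agent. We prove a sharp threshold at $m+4n$ samples. For any given nonconstant polynomial in the private values, such as their average, and almost all parameters, the first $m+4n-1$ samples leave a whole interval of possible values. For almost all parameters, one more sample leaves only finitely many possibilities for all weights and all private values. We also show that, for almost all parameters, the Hankel stopping test of the algorithm never succeeds, and a sufficiently long finite record determines the graph, the weights and the private values uniquely up to relabeling. The last result allows an unknown graph on $n$ agents and arbitrary masking of the states during finitely many rounds, but its record length is not explicit.

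**Keywords:** distributed optimization; finite-time consensus; state decomposition; external input; identifiability; directed graph

## 1. Introduction

Average consensus is the communication step of many distributed optimization methods. On a directed network, an agent can normalize the weights of its incoming messages without knowing who listens to it. The resulting row-stochastic iteration, however, converges to a weighted average. Priolo et al. [2] removed this bias with an external input, which divides each initial value by a running estimate of its weight. The same division appears in row-stochastic gradient methods [3].

Consensus can also be completed in finite time. With constant weights and no input, the states of one agent obey a linear recurrence, so finitely many of them determine the limit [4]. Yuan et al. [5] obtained the minimal number of samples from the first rank-deficient Hankel matrix of these states.

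To protect the initial values, Wang [6] split each state into a visible and a hidden substate. This method was extended to push-sum in [7] and combined with the Hankel test in [8]. Xu, Saireke and Wang [1], building on [9], replaced push-sum by the external input and kept both the decomposition and the test.

This combination raises a new question. The input is built from reciprocals of linear recurrent sequences, and such reciprocals are rarely linear recurrent [10]. *How long must one agent be observed before the exact average is determined, and what else has been disclosed by then?*

Existing identification results do not answer this question. Partial observation of linear consensus generally gives the weight matrix only up to similarity [11]. Reconstruction methods use signals from all agents [12], or from all followers together with structural assumptions [13]. For a general analytic system with $r$ parameters, Sontag [14] proved that $2r+1$ randomly chosen experiments distinguish all distinguishable parameters, and that $r$ suitably chosen ones suffice locally near a generic parameter. Completing prescribed experiments by one more is studied in [15]. Here the sampling times are fixed, it is not known beforehand that the parameters are distinguishable, and we need a lower bound for one particular function of them.

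Our contributions hold on every strongly connected digraph with $n\ge2$ agents and $m$ edges, in exact arithmetic, for almost all parameters.

1) None of the Hankel matrices in the stopping test is singular (Theorem 1).

2) For an observer of one scalar stream who knows the graph but not the weights, there is a sharp threshold at $m+4n$ samples (Theorem 2). Before it, neither the average nor any other given nonconstant polynomial in the private values is determined. At it, all parameters are determined up to finitely many possibilities. Such an observer therefore cannot obtain the exact average while any agent remains private in the sense of [1].

3) A sufficiently long finite record determines the weighted graph and all private values up to relabeling. This remains true if the graph is unknown, the record starts late, and the states were masked before it starts (Theorem 3).

Section 2 describes the model. Section 3 states and proves the results. Section 4 works through an example, and Section 5 concludes.

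**Notations:** $\mathbf e_h$ is a coordinate vector and $\delta_{gh}$ is the Kronecker symbol. $\mathcal P_d$ is the space of complex polynomials of degree less than $d$. The coefficient of $\zeta^k$ in a power series $V$ is $V_k$. "Almost all" refers to Lebesgue measure.

## 2. Preliminaries

### 2.1. Graphs

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph without loops, with $\mathcal V=\{1,\dots,n\}$ and $|\mathcal E|=m$. An edge $(i,j)$ means that Agent $i$ receives from Agent $j$. We write $\mathcal A(\mathcal G)$ for the space of complex matrices with arbitrary diagonal whose off-diagonal entries vanish outside $\mathcal E$. Its dimension is $m+n$.

**Assumption 1.** *The graph $\mathcal G$ is strongly connected and $n\ge2$.*

This assumption is in force throughout.

### 2.2. Problem formulation

The algorithm of [1] minimizes a sum of private costs by gradient descent. At each step it calls an averaging routine on the local gradients. We study one call in one coordinate. Agent $i$ holds a private value $\sigma_i\in\mathbb R$, and the goal is to compute $\frac1n\sum_i\sigma_i$.

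### 2.3. State decomposition and external input

Put $N=2n$ and $i'=n+i$. Agent $i$ chooses a splitting $\omega_i\in\mathbb R$. Its visible substate $i$ starts at $z_i=\sigma_i+\omega_i$, and its hidden substate $i'$ starts at $z_{i'}=\sigma_i-\omega_i$. The weight matrix is

$$M=\begin{pmatrix}[a_{ij}]&\operatorname{diag}(\alpha_i)\\ \operatorname{diag}(\beta_i)&\operatorname{diag}(p_i)\end{pmatrix},\qquad [a_{ij}]\in\mathcal A(\mathcal G),\qquad M\mathbf 1=\mathbf 1 .$$

Its $m+2n$ *free weights* are the $\alpha_i$, the $\beta_i$ and the $a_{ij}$ with $(i,j)\in\mathcal E$. We call $M$ *admissible* if its free weights and diagonal entries are positive. In the proofs we also use *complex weight matrices*, whose free weights are arbitrary complex numbers.

Let $s_h(k)=(M^k)_{hh}$. The agents obtain these numbers from auxiliary vectors, which are the rows of $M^k$. Starting from $x_0=z$, the iteration is

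$$x_{k+1}=M(x_k+u_k),\tag{2.1}$$

$$u_0=g_0-z,\qquad u_k=g_k-g_{k-1}\quad(k\ge1),\qquad g_{h,k}=\frac{z_h}{Ns_h(k)}.\tag{2.2}$$

This is Eq (3.7) of [1]. Each hidden substate is divided by its own diagonal entry, as the convergence proof in [1, Eq (3.11)] requires. An admissible $M$ is primitive, so $s_h(k)\to\psi_h>0$, where $\psi$ is its normalized left Perron vector. All states converge to the average.

The admissible pairs $\theta=(M,z)$ form an open set $\Theta\subset\mathbb R^r$, where

$$r=m+4n.$$

## 3. Main results

### 3.1. The observed stream

Fix an agent $o$ and $\varepsilon\in\{0,1\}$. The observed stream is

$$y_k=x_{o,k}+(1-\varepsilon)u_{o,k},\qquad k\ge0.$$

For $\varepsilon=0$ these are the messages of Agent $o$, and for $\varepsilon=1$ they are its states. Each $y_k$ is a rational function of $\theta$. The stopping test of [1] waits until one of the matrices

$$\Gamma_d=[\,y_{a+b}-y_{a+b-1}\,]_{a,b=1}^d$$

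loses rank, with $\varepsilon=1$.

Define

$$R_h(\zeta)=[(I-\zeta M)^{-1}]_{oh},\qquad G_h(\zeta)=\sum_{k\ge0}\frac{\zeta^k}{s_h(k)},$$

$$V=\sum_{h=1}^Nz_hR_hG_h-\varepsilon z_o(G_o-1).\tag{3.1}$$

The vector $w_k=x_k+u_k$ satisfies $w_0=g_0$ and $w_k=Mw_{k-1}+g_k-g_{k-1}$. Taking generating functions gives

$$Ny_1=V_1-V_0+\varepsilon V_0,\qquad Ny_k=V_k-V_{k-1}\quad(k\ge2).\tag{3.2}$$

Also $V_0=z_o$, and $y_0$ equals $V_0/N$ or $V_0$. Thus $(y_0,\dots,y_{K-1})$ and $(V_0,\dots,V_{K-1})$ differ by a constant invertible triangular transformation.

We begin with some standard generic properties.

**Lemma 1.** *Outside a proper algebraic subset of $\mathcal A(\mathcal G)$, a matrix $A$ is invertible, $A^{-1}$ has no zero entry, and $(A,\mathbf e_h^T)$ and $(A^T,\mathbf e_h^T)$ are observable for every $h$. The same holds for the weight matrices $M$.*

*Proof.* Each property is the nonvanishing of a polynomial with integer coefficients, so one example of each suffices. If $B\ge0$ is irreducible and $c>0$ is small, then $(I-cB)^{-1}$ is positive.

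For observability, put unit weights on a spanning tree directed away from $h$ and use distinct diagonal entries. Then $[(sI-A)^{-1}]_{hi}$ is the product of $(s-A_{gg})^{-1}$ over the tree path from $h$ to $i$. It has a pole at $A_{gg}$ exactly when $g$ lies on that path. These functions are therefore linearly independent, which is observability. The transpose is treated in the same way.

Finally, apply this to the graph of the $N$ substates. Choose a matrix $L$ with all the properties that is positive on the diagonal and on the edges. If $\rho$ and $v$ are its Perron root and right Perron vector, then $\rho^{-1}\operatorname{diag}(v)^{-1}L\operatorname{diag}(v)$ is admissible and keeps the properties. □

Call $A\in\mathcal A(\mathcal G)$ *regular* if it has the properties in Lemma 1 and $(A^t)_{ii}\ne0$ for all $i$ and all $t\ge0$. If $A$ has the properties in Lemma 1, then $A-cI$ is regular for all but countably many $c\in\mathbb C$.

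### 3.2. Finite-time analysis

A rational identity that holds on $\Theta$ also holds for complex weights. We use this freedom to make $s_{i'}(t)$ nearly vanish at one chosen time $t_i$. After rescaling, each hidden substate then injects a single impulse at its own time.

For $A\in\mathcal A(\mathcal G)$ and $\pi,\gamma\in\mathbb C^n$, write

$$L=\begin{pmatrix}A&I\\ \operatorname{diag}(\gamma)&\operatorname{diag}(\pi)\end{pmatrix}.$$

**Lemma 2.** *Fix a regular $A_0$, an agent $l$, integers $t_1,\dots,t_n\ge2$ and a horizon $K$. There are a polydisc $\mathcal U$ about $(A_0,0)$ in $\{(A,\pi):\pi_l=0\}$, an analytic map $\gamma(A,\pi)=O(\|\pi\|^2)$, and linear maps $T(A,\pi):\mathbb C^N\to\mathcal P_N$ depending analytically on $(A,\pi)\in\mathcal U$, with the following properties. For $\xi\in\mathbb C^n$ and $Q\in\mathcal P_N$, put*

$$U(A,\pi,\xi,Q)=\frac{Q}{\det(I-\zeta L)}+\sum_{i=1}^n\xi_i\zeta^{t_i}[(I-\zeta L)^{-1}]_{oi'} .\tag{3.3}$$

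*1) Suppose that $\pi_i\neq0$ for all $i\ne l$, and that all $\xi_i$ and all $z_{i'}$ are nonzero. Then there are complex weight matrices $M_\lambda$, defined for small $\lambda\ne0$, such that*

$$\lim_{\lambda\to0}\lambda^kV_k(M_\lambda,z)=U_k(A,\pi,\xi,Tz),\qquad 0\le k<K.$$

*2) The map $T$ is invertible on a dense subset of $\mathcal U$. If $j\ne l$ and $\pi_j=0$, then $T\mathbf e_{j'}=0$.*

*Proof.* *Construction.* A closed walk at $i'$ either stays there or uses the edge of weight $\gamma_i$. Hence

$$(L^t)_{i'i'}=\pi_i^t+\gamma_i\phi_{i,t}(A,\pi,\gamma),$$

where $\phi_{i,t}$ is a polynomial, $\phi_{i,1}=0$, and $\phi_{i,t}(A_0,0,0)=(A_0^{t-2})_{ii}\ne0$ for $t\ge2$.

By the implicit function theorem, the equations $(L^{t_i})_{i'i'}=\tau_i$, $i\in\mathcal V$, determine $\gamma$ analytically for $(A,\pi,\tau)$ near $(A_0,0,0)$. The solution satisfies

$$\gamma_i=(\tau_i-\pi_i^{t_i})/\phi_{i,t_i}.\tag{3.4}$$

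Shrink the neighborhood so that the $\phi_{i,t}$ with $2\le t\le\max(K,t_i)$, and the $(L^t)_{ii}$ with $t<K$, are bounded away from $0$ and $\infty$.

Define $\gamma(A,\pi)$ by taking $\tau=0$. Then $\gamma_i=-\pi_i\kappa_i$ with $\kappa_i=\pi_i^{t_i-1}/\phi_{i,t_i}$, and $\gamma_l=\kappa_l=0$ on $\mathcal U$. The vector $v$ given by

$$(v_1,\dots,v_n)^T=-(A+\operatorname{diag}\kappa)^{-1}\mathbf e_l,\qquad v_{i'}=\kappa_iv_i\quad(i\ne l),\qquad v_{l'}=1$$

satisfies $Lv=0$. For small $\mathcal U$, it is analytic and $v_1,\dots,v_n$ are nonzero, because $A_0^{-1}$ has no zero entry. Set

$$Tz=\det(I-\zeta L)\sum_{h=1}^Nz_h\frac{v_h}{v_o}[(I-\zeta L)^{-1}]_{oh}.$$

(1) Here all entries of $v$ are nonzero. Keep $A$ and the $\pi_i$ with $i\neq l$ fixed, let $\pi_l$ vary, and use (3.4) with

$$\tau_i=\lambda^{2t_i}\frac{z_{i'}v_{i'}}{v_o\xi_i}.$$

Let $L^\circ$ be the original $L$ with row and column $l'$ deleted. A Schur complement gives

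$$\det L^\circ=\det(A+\operatorname{diag}\kappa)\prod_{i\ne l}\pi_i\ne0.$$

Expanding along row $l'$, the characteristic polynomial of the perturbed matrix, evaluated at $\lambda$, equals

$$(\lambda-\pi_l)\det(-L^\circ)+O(|\lambda|^2+|\pi_l|^2).$$

It therefore vanishes along an analytic curve $\pi_l=\lambda+O(\lambda^2)$. We obtain matrices $L_\lambda\to L$ with eigenvalue $\lambda$. Since $L^\circ$ is invertible, the eigenvectors $v^\lambda$ normalized by $v^\lambda_{l'}=1$ converge to $v$.

Put $S=\operatorname{diag}(v^\lambda)$ and $M_\lambda=\lambda^{-1}S^{-1}L_\lambda S$. This matrix has the required zero pattern and unit row sums. By (3.1), modulo $\zeta^K$,

$$V(\lambda\zeta)=\sum_hz_h\frac{v^\lambda_h}{v^\lambda_o}[(I-\zeta L_\lambda)^{-1}]_{oh}\,\widehat G_h-\varepsilon z_o(\widehat G_o-1),\qquad \widehat G_h=\sum_{t<K}\frac{\lambda^{2t}\zeta^t}{(L_\lambda^t)_{hh}}.\tag{3.5}$$

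Consider the denominators for $1\le t<K$.

- For a visible $h$, the denominator has a nonzero limit.
- For $h=i'$ with $i\ne l$ and $t\ne t_i$, its limit is $\pi_i^t-\pi_i^{t_i}\phi_{i,t}/\phi_{i,t_i}$. This is nonzero when $\mathcal U$ is small, since one term dominates.
- For $h=l'$ and $t\ne t_l$, it has exact order $\lambda^{\min(t,t_l)}$, by (3.4).
- For $h=i'$ and $t=t_i$, it equals $\tau_i$.

Thus, modulo $\zeta^K$, we have $\widehat G_i\to1$ and $\widehat G_{i'}\to1+\zeta^{t_i}v_o\xi_i/(z_{i'}v_{i'})$. Substitution in (3.5) proves 1).

(2) If $j\neq l$ and $\pi_j=0$, then $v_{j'}=0$, so $T\mathbf e_{j'}=0$.

The map $T$ is invertible whenever $v$ has no zero entry and $(L,\mathbf e_o^T)$ is observable. By analyticity it suffices to find one such point. Take $A=A_0$ and $\pi=c\hat\pi$, where the $\hat\pi_i$ are distinct and $\hat\pi_l=0$.

Suppose that observability fails along a sequence $c\to0$. Then there are unit eigenvectors $\eta$ with $\eta_o=0$, and we may assume that they and their eigenvalues $\mu$ converge. The hidden rows give

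$$(\mu-c\hat\pi_i)\eta_{i'}=O(c^2).$$

If $\lim\mu\ne0$, the limiting vector has zero hidden part. Its visible part is then an eigenvector of $A_0$ vanishing at $o$, which contradicts observability of $A_0$.

If $\lim\mu=0$, note that $|\mu-c\hat\pi_i|$ is at least a fixed positive multiple of $|c|$ for all but at most one $i$. Along a subsequence, the limiting hidden part is therefore $b\,\mathbf e_i$ for one $i$, and the visible part is $-bA_0^{-1}\mathbf e_i$. Its $o$-th entry vanishes only if $b=0$, which is impossible for a unit vector. □

We next choose the impulse times so that each successive sample adds one independent direction.

**Lemma 3.** *Let $l\in J\subseteq\mathcal V$ and $K=r+1-|J|$. One can choose $A_0$ and $t_1,\dots,t_n$ in Lemma 2 so that the map*

$$(A,\pi,\xi,Q)\mapsto(U_0,\dots,U_{K-1}),$$

*restricted to $\{\pi_i=0\text{ for }i\in J\}$, has a surjective differential at some point.*

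*Proof.* *Step 1: counting directions.* Put $\chi(s)=\det(sI-A)$ and $b_i(s)=\operatorname{adj}(sI-A)_{oi}$, and let

$$\Psi(A,\xi)=(\chi,\xi_1b_1,\dots,\xi_nb_n).$$

The differential of $A\mapsto\chi$ has rank $n$ at a diagonal matrix with distinct entries, and hence generically. Choose $A_1$ where it has rank $n$ and the properties in Lemma 1 hold.

Fix $\xi_i=1$ for $i\ne o$. Near $(A_1,\mathbf 1)$, the pair $(A,\xi_o)$ can then be recovered analytically from $\Psi$. Indeed, $\xi_o$ is the leading coefficient of $\xi_ob_o$. The expansions of the $b_i/\chi$ at infinity give the rows $\mathbf e_o^TA^k$, and these determine $A$ by observability. So $d\Psi$ has rank at least $m+n+1$ at $(A_1,\mathbf 1)$, and

$$W=\{f\in(\mathcal P_n)^n:(0,f)\in\operatorname{im}d\Psi\}$$

has dimension at least $m+1$. Define

$$W_i=\{f_i: f\in W,\ f_h=0\text{ for all }h>i\},\qquad q_i=\dim W_i.$$

Then $\sum_iq_i=\dim W\ge m+1$. Varying $\xi_i$ shows that $b_i\in W_i$, so $q_i\ge1$.

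Replacing $A_1$ by $A_0=A_1-cI$ replaces every polynomial $f(s)$ by $f(s+c)$. Choose $c$ so that $A_0$ is regular and the Wronskian of a basis of each $W_i$ is nonzero at $c$. From now on everything refers to $A_0$. Each $W_i$ now contains polynomials vanishing at $s=0$ to each of the exact orders $0,\dots,q_i-1$.

Write $f^*(\zeta)=\zeta^{n-1}f(1/\zeta)$. The space $W_i^*$ contains polynomials of each degree $n-q_i,\dots,n-1$. Moreover, $\deg b_i^*=n-1$, because $(A_0^{-1})_{oi}\ne0$.

*Step 2: choosing the times.* Let $\iota_i=0$ for $i\in J$ and $\iota_i=1$ otherwise. Set

$$d_1=2n,\qquad d_{i+1}=d_i+q_i+\iota_i,\qquad t_i=d_i+q_i-n-1,\qquad D=d_{n+1}.$$

Then $t_i\ge n\ge2$. Let $\Pi=\det(I-\zeta A)$. Since $\gamma=O(\|\pi\|^2)$, we have $U=F/\Pi+O(\|\pi\|^2)$ coefficientwise, where

$$F=Q\Big(1+\zeta\sum_i\pi_i\Big)+\sum_i\xi_i\zeta^{t_i+1}(1+\pi_i\zeta)b_i^*.$$

We differentiate at $(A_0,0,\mathbf 1,Q_0)$, where $Q_0$ is a constant chosen so that $F$ and $\Pi$ are coprime. A dot denotes a variation.

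The variations with $\dot\Pi=0$ give

$$\dot F=\dot Q+Q_0\zeta\sum_i\dot\pi_i+\sum_i\zeta^{t_i+1}(f_i^*+\dot\pi_i\zeta b_i^*),\qquad f\in W.$$

The term $\dot Q$ supplies all degrees below $d_1$. Vectors $f\in W$ whose last nonzero component is $f_i$ supply the degrees $d_i,\dots,d_i+q_i-1$. Their earlier components do not interfere, since for $h<i$ they contribute degrees at most $t_h+n<d_i$. If $i\notin J$, then $\dot\pi_i$ supplies the degree $d_i+q_i$. Hence these variations fill $\mathcal P_D$.

*Step 3: varying the denominator.* At the chosen point, $F$ and all its variations lie in $\mathcal P_D$, and $\dot\Pi$ can be any element of $\zeta\mathcal P_n$. By Step 2, the numerator of

$$\dot U=(\Pi\dot F-F\dot\Pi)/\Pi^2$$

ranges over $\Pi\mathcal P_D+\zeta F\mathcal P_n\subseteq\mathcal P_{D+n}$. This sum is direct, because $\deg\Pi=n$ and $\Pi$ is coprime to $\zeta F$. It therefore equals $\mathcal P_{D+n}$.

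Since $\Pi(0)=1$, the first $D+n$ coefficients of $\dot U$ can be prescribed freely. Finally,

$$D+n\ge3n+(m+1)+(n-|J|)=K.$$

This proves the lemma. □

Now we can decide whether the stopping test succeeds.

**Theorem 1.** *Let $z\in\mathbb R^N$ have nonzero hidden entries. For almost all admissible $M$, we have $\det\Gamma_d\ne0$ for every $d\ge1$, for every agent and for both stream types.*

*Proof.* It suffices to show that each determinant is a nonzero rational function of the weights.

For $d=1$, let $p_o\to0$ with the other rows of $M$ fixed. Then $y_2=\alpha_oz_{o'}/(Np_o)+O(1)$, while $y_1$ stays bounded.

For $d\ge2$, use Lemma 2 with $t_o=d$ and $K=2d+1$. By (3.2),

$$\lambda^{d(d+1)}\det\Gamma_d\to N^{-d}\det[U_{a+b}]_{a,b=1}^d .$$

In (3.3), the series multiplying $\xi_o$ begins with $\zeta^{d+1}$. Its Hankel matrix has zeros above the antidiagonal and ones on it. Thus the limit is a polynomial in $\xi_o$ with leading term $\pm N^{-d}\xi_o^d$, and it is not identically zero. □

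The next theorem applies to every rule that processes the stream, not only to the Hankel test.

**Theorem 2.** *Let $r=m+4n$. For every observed agent and both stream types, the following hold.*

*1) For almost all $\theta\in\Theta$, only finitely many points of $\Theta$ produce the same $r$ samples $y_0,\dots,y_{r-1}$.*

*2) Let $f$ be a nonconstant real polynomial in $\sigma_1,\dots,\sigma_n$. For almost all $\theta\in\Theta$, there is an analytic arc through $\theta$ in $\Theta$ along which the $r-1$ samples $y_0,\dots,y_{r-2}$ are constant and $f$ is strictly monotone.*

*Proof.* Regard $f$ as a polynomial in $z$. Suppose that a nonzero polynomial $P$ gives an identity

$$P(f(z),V_0,\dots,V_{K-1})=0.$$

Give $V_k$ weight $k$ and the first variable weight $0$. Let $P^*\ne0$ be the part of $P$ of highest weight $w$. Evaluate the identity at $(M_\lambda,z)$, multiply by $\lambda^w$ and let $\lambda\to0$. Lemma 2 gives

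$$P^*(f(z),U_0,\dots,U_{K-1})=0,\qquad U=U(A,\pi,\xi,Tz).\tag{3.6}$$

By continuity this holds for all $(A,\pi)\in\mathcal U$, all $\xi$ and all $z$.

(1) Take $K=r$, suppose that $P$ does not involve $f$, and use the choices of Lemma 3 with $J=\{l\}$. Since $T$ is invertible on a dense set, (3.6) gives $P^*(U)=0$ for all $(A,\pi,\xi,Q)$. By Lemma 3 these values of $U$ contain an open subset of $\mathbb C^r$, a contradiction.

Hence $y_0,\dots,y_{r-1}$ are algebraically independent. There are exactly $r$ parameters, so each parameter satisfies a nontrivial polynomial equation whose coefficients are polynomials in these samples. For almost all $\theta$, the leading coefficients of these $r$ equations are nonzero at the observed samples. Each parameter then has only finitely many possible values.

(2) Since $\sigma_i=(z_i+z_{i'})/2$, the polynomial $f$ depends on some $z_{j'}$. Choose $l\ne j$, and use Lemma 3 with $J=\{j,l\}$ and $K=r-1$. Suppose that an identity as above exists, and write

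$$P^*(X,U)=\sum_{a=0}^ec_a(U)X^a,\qquad c_e\ne0.$$

By Lemma 3 there is a point $(A_*,\pi_*,\xi_*,Q_*)$ with $\pi_{*,j}=0$ at which $c_e(U)\ne0$. Choose $(A_\nu,\pi_\nu)\to(A_*,\pi_*)$ such that the corresponding maps $T_\nu$ are invertible.

For $Q$ in a small ball about $Q_*$, Eq (3.6) says that $f(T_\nu^{-1}Q)$ is a root of

$$\sum_ac_a\big(U(A_\nu,\pi_\nu,\xi_*,Q)\big)X^a.$$

For large $\nu$, these coefficients are uniformly bounded and the leading one is bounded away from zero. If $e=0$, this is already a contradiction. Otherwise the polynomials $f\circ T_\nu^{-1}$ are uniformly bounded on the ball. They have bounded degree, so a subsequence converges coefficientwise to a polynomial $f_\infty$.

Passing to the limit in $f=(f\circ T_\nu^{-1})\circ T_\nu$ gives

$$f=f_\infty\circ T(A_*,\pi_*).$$

But $T(A_*,\pi_*)\mathbf e_{j'}=0$ by Lemma 2. So $f$ does not depend on $z_{j'}$, a contradiction.

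Therefore $y_0,\dots,y_{r-2},f$ are algebraically independent. Their Jacobian determinant is a nonzero rational function, so it is nonzero almost everywhere on $\Theta$. At such a point they are local analytic coordinates. Varying the last coordinate gives the arc. □

**Remark 1.** Without the input, the stream obeys a recurrence of order $N$ with a root at $1$. Its first $4n$ samples determine it and its limit. It has at most $4n-1$ degrees of freedom, too few to identify $\theta$. The input thus changes both properties: the average needs at least $m+4n$ samples, and by then every parameter is locally identifiable. The asymptotic convergence proved in [1] is unaffected.

### 3.3. Privacy analysis

Following [1, 8], Agent $i$ is *private* if the values of $\sigma_i$ consistent with the observations form a set of infinite diameter. Applying Theorem 2 to the average gives the following consequence.

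**Corollary 1.** *Suppose that the observer knows $\mathcal G$ and sees only the stream. For almost all $\theta$ and every $K$, if the first $K$ samples determine the average, then no agent is private.*

Indeed, part 2) forces $K\ge r$, and part 1) then leaves finitely many values of each $\sigma_i$.

We now remove the finite ambiguity, and also the knowledge of the graph. We need some further generic properties.

**Lemma 4.** *Let $M$ be admissible, with free weights algebraically independent over $\mathbb Q$. Extend $s_h(k)=(M^k)_{hh}$ to $k\in\mathbb Z$. Then the following hold.*

*1) The eigenvalues $\mu_1,\dots,\mu_{N-1}$ other than $1$ are nonzero and multiplicatively independent. Their spectral projectors $E_a$ have no zero entry.*

*2) The sequences $s_h(\cdot+\nu)$, for $1\le h\le N$ and $\nu\in\mathbb Z$, are pairwise non-proportional.*

*3) $\sum_h\psi_h/s_h(\nu_h)\ne1$ for every nonzero vector $(\nu_h)$ of nonpositive integers.*

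*4) $(\mu_a-p_1)^3\ne\beta_1^3$ for every $a$.*

*Proof.* A rational function over $\mathbb Q$ that is not identically zero is nonzero at $M$. In particular, $M$ has the properties in Lemma 1.

We use the following test matrices. Take a spanning tree of the substate graph directed toward substate $1$, and set $\rho_1=1$. Give each substate $h$ self-weight $\rho_h$, and for $h\neq1$ put weight $1-\rho_h$ on its parent. This matrix is triangular after a permutation, and $s_h(k)=\rho_h^k$.

(1) At the test matrices, $\det(sI-M)/(s-1)$ can be any monic polynomial of degree $N-1$. Its coefficients at our $M$, and hence its roots, are therefore algebraically independent. The two observability properties show that no left or right eigenvector has a zero entry.

(2) For a fixed $h$, this follows from 1). If $s_h(\cdot+\nu)$ is proportional to $s_g$ with $g\neq h$, then $s_h(\nu+1)=s_g(1)s_h(\nu)$. This fails at a test matrix with distinct nonzero $\rho_h$.

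(3) Replacing $M$ by $I+c(M-I)$ leaves $\psi$ unchanged. The sum becomes

$$1+c\sum_h\psi_h\nu_h(1-M_{hh})+O(c^2),$$

and the coefficient of $c$ is negative.

(4) The real solution of $(\mu-p_1)^3=\beta_1^3$ is $\mu=1$. The product of $\det(\mu I-M)$ over the two nonreal solutions is a polynomial over $\mathbb Q$ in the weights. It is nonzero at a real test matrix with $\beta_1\ne0$. □

A *run from time $k_0$* obeys (2.1) for $k\ge k_0$, with the inputs (2.2), but has an arbitrary state $x_{k_0}$. This allows any masking noise, and any secret weights in the state update, during the earlier rounds.

**Theorem 3.** *Fix any private values $\sigma_1,\dots,\sigma_n$, an agent $o$ and a stream type. For almost all admissible weights and splittings, the following holds for every $k_0\ge0$.*

*Let $\widetilde M$ be admissible for any strongly connected digraph on $n$ agents, let $\tilde z\in\mathbb R^N$, and let $\tilde o$ be an agent. Suppose that runs from time $k_0$ of the two systems satisfy*

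$$\tilde y_k=y_k\qquad\text{for }k_0\le k<k_0+K,$$

*where $K$ is a finite number depending only on $n$ and $k_0$. Then $(\widetilde M,\tilde z,\tilde o)$ is obtained from $(M,z,o)$ by relabeling the agents.*

*Proof.* *Step 1: reduction to infinite streams.* We use the usual Noetherian argument. Each $y_k-\tilde y_k$ is a rational function of the entries of $M,\widetilde M,z,\tilde z,x_{k_0},\tilde x_{k_0}$. Its denominator can be taken to be a product of diagonal entries of matrix powers, which are positive for admissible matrices. By Hilbert's basis theorem, finitely many numerators generate the ideal of all of them. There are finitely many choices of $(o,\tilde o,\varepsilon)$, so for some $K=K(n,k_0)$ the hypothesis implies equality for all $k\ge k_0$.

Take $M$ as in Lemma 4, and assume that all $z_h\ne0$. Put

$$Y=\sum_{k\ge k_0}y_k\zeta^k,\qquad \Delta=\det(I-\zeta M),\qquad B_h=\Delta\,(R_h-\varepsilon\delta_{oh}).$$

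The $B_h$ are polynomials. The recursion for $w_k$ holds for all $k>k_0$, so

$$N\Delta Y=(1-\zeta)\sum_hz_hB_hG_h+\text{a polynomial}.\tag{3.7}$$

The same identity holds for the second system.

*Step 2: the spectra agree.* For any admissible matrix, $s_h(k)-\psi_h$ decays exponentially. For large $k$ it is a combination of terms $k^b\mu^k$, where $\mu$ ranges over the eigenvalues other than $0$ and $1$. Expand $1/s_h(k)$ in powers of this difference, to arbitrarily high order. This continues $G_h$ meromorphically to $\mathbb C$, with poles only at reciprocals of products of such eigenvalues, the empty product included. If there are $N-1$ multiplicatively independent such eigenvalues, all these poles are simple.

For $M$, the principal parts of $G_h$ and $R_h$ at $1/\mu_a$ are, respectively,

$$-\frac{(E_a)_{hh}}{\psi_h^2(1-\mu_a\zeta)}\qquad\text{and}\qquad\frac{(E_a)_{oh}}{1-\mu_a\zeta}.$$

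So $Y$ has a double pole at $1/\mu_a$ provided that

$$\sum_hz_hc_{ah}\ne0,\qquad c_{ah}=(E_a)_{oh}(E_a)_{hh}/\psi_h^2 .\tag{3.8}$$

The entry at $1'$ of a right eigenvector is $\beta_1/(\mu_a-p_1)$ times its entry at $1$. For a left eigenvector the ratio is $\alpha_1/(\mu_a-p_1)$, and for $\psi$ it is $\alpha_1/\beta_1$. By Lemma 4,

$$c_{a1'}/c_{a1}=\beta_1^3/(\mu_a-p_1)^3\ne1.$$

Thus the sum in (3.8) is a nonconstant affine function of $\omega_1$, and (3.8) holds for all $a$ for almost all splittings. We assume this from now on.

Since $\widetilde Y=Y$, each $\mu_a$ is a product of nonzero eigenvalues of $\widetilde M$ other than $1$. There are at most $N-1$ of these, and they generate a multiplicative group of rank at least $N-1$. So there are exactly $N-1$ of them, and they are multiplicatively independent.

All poles of the $\widetilde G_h$ are therefore simple. By (3.7), a double pole of $\widetilde Y$ must be a zero of $\widetilde\Delta$. Hence $\widetilde\Delta=\Delta$.

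*Step 3: separating the substates.* Write $(1-\zeta)z_hB_h=\sum_dC_{h,d}\zeta^d$. For all large $k$, Eq (3.7) gives

$$\sum_{h,d}\frac{C_{h,d}}{s_h(k-d)}=\sum_{h,d}\frac{\widetilde C_{h,d}}{\tilde s_h(k-d)}.\tag{3.9}$$

Each denominator is an affine function of $X=(\mu_1^k,\dots,\mu_{N-1}^k)$ with positive constant term. A nonzero polynomial in $X$ cannot vanish for all large $k$, because distinct monomials give distinct exponentials. So (3.9) is an identity of rational functions of $X$.

Reciprocals of pairwise non-proportional affine functions are linearly independent, since their poles lie on different hyperplanes. By part 2) of Lemma 4, no terms on the left can cancel. Each $B_h$ is nonzero, as the degrees in Step 4 show. Thus, for every $h$, some $\tilde s_g$ is proportional to a shift of $s_h$. Different $h$ require different $g$, and both systems have $N$ substates.

After permuting the substates of the second system, we therefore have

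$$\tilde s_h(k)=\kappa_hs_h(k+\nu_h),\qquad \tilde z_h\widetilde B_h=\kappa_hz_h\zeta^{\nu_h}B_h,\tag{3.10}$$

with $\kappa_h\ne0$ and $\nu_h\in\mathbb Z$. The second identity follows by comparing the coefficients in (3.9).

*Step 4: the shifts vanish.* The polynomial $\Delta R_h$ has degree $N-1$, because $(M^{-1})_{oh}\ne0$. If $\varepsilon=0$, then $\deg\widetilde B_h\le N-1=\deg B_h$, so all $\nu_h\le0$.

If $\varepsilon=1$, then $B_o$ has degree $N$ and a simple zero at $0$. Every $\widetilde B_h$ vanishes at $0$ and has degree at most $N$, with equality only for $h=\tilde o$. Hence $\nu_o=0$ and $\tilde o=o$. For the other $h$, the degrees again give $\nu_h\le0$.

Setting $k=0$ in (3.10) gives $\kappa_h=1/s_h(\nu_h)$. Letting $k\to\infty$ gives $\tilde\psi_h=\kappa_h\psi_h$. Since $\sum_h\tilde\psi_h=1$, part 3) of Lemma 4 forces $\nu_h=0$ and $\kappa_h=1$ for all $h$.

*Step 5: conclusion.* We now have

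$$\widetilde B_h(1)=B_h(1)=\psi_h\prod_a(1-\mu_a)\ne0.$$

So (3.10) gives $\tilde z=z$ and $\widetilde B_h=B_h$. When $\varepsilon=0$, the constant terms show that $\tilde o=o$ in this case too. Therefore $\mathbf e_o^T\widetilde M^k=\mathbf e_o^TM^k$ for all $k$. It follows that $\mathbf e_o^TM^k(\widetilde M-M)=0$ for all $k$, and observability gives $\widetilde M=M$.

Finally, the hidden substates are exactly those adjacent to only one other substate. The permutation is thus induced by a relabeling of the agents. □

**Remark 2.** The proof of [1, Theorem 2] shifts a hidden initial substate $z_{i'}$ by an amount $2c$, compensates through the weights of round $0$, and treats the input as unchanged. However, the input of $i'$ is proportional to $z_{i'}$. Even if $x_1$ and all $s_h(k)$ are unchanged, $x_{i,2}$ moves by $\alpha_i\beta_ic/(np_i)$. Theorem 3 with $k_0=1$ shows that, generically, no other modification of the first state update repairs the argument. Masks that change $z$ itself before the run are different, since the theorem then recovers only the masked values.

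**Remark 3.** The lower bound in Theorem 2 concerns the scalar stream alone. An observer with more information can be faster.

For almost all $M$, the map $z\mapsto(y_0,\dots,y_{N-1})$ is invertible. To see this, take $K=N$, all $t_i\ge N$ and an invertible $T$ in Lemma 2, and fix one family $M_\lambda$. All $\widehat G_h$ in (3.5) tend to $1$. The rescaled map $z\mapsto(V_0,\dots,V_{N-1})$ therefore tends to the invertible map $z\mapsto Tz/\det(I-\zeta L)\bmod\zeta^N$.

So, once $M$ is known, any later call of the routine that lasts $2n$ samples discloses all local gradients. Moreover, the auxiliary vectors $\mathbf e_o^TM^k$, $0\le k\le N$, determine $M$ by observability.

## 4. Numerical example

We check the count in Lemma 3 by hand for two agents that listen to each other. Here $m=2$ and $r=10$. Take $o=1$, $J=\{2\}$ and the regular matrix

$$A_0=\begin{pmatrix}2&1\\1&1\end{pmatrix}.$$

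Then $\Pi=1-3\zeta+\zeta^2$. For a general $A$, we have $b_1^*=1-A_{22}\zeta$ and $b_2^*=A_{12}\zeta$. This gives $(q_1,q_2)=(2,1)$ and the impulse times $(t_1,t_2)=(3,5)$, so

$$F=Q(1+\pi_1\zeta)+\xi_1\zeta^4(1+\pi_1\zeta)(1-A_{22}\zeta)+\xi_2A_{12}\zeta^7 .$$

With $Q_0=0$, the base value is $F=\zeta^4(1-\zeta+\zeta^3)$. Its second factor is congruent to $7\zeta-2$ modulo $\Pi$, and $\Pi(2/7)=11/49$. Thus $F$ and $\Pi$ are coprime. The variations that fix $\Pi$ are as follows.

| Varied parameter | Variation of $F$ |
|---|---|
| $Q$ | $1,\ \zeta,\ \zeta^2,\ \zeta^3$ |
| $\xi_1$ | $\zeta^4-\zeta^5$ |
| $A_{22}$, compensated by $A_{11}$ and $A_{21}$ | $-\zeta^5$ |
| $\pi_1$ | $\zeta^5-\zeta^6$ |
| $\xi_2$ | $\zeta^7$ |

They span $\mathcal P_8$, and the two coefficients of $\Pi$ raise the rank to $10$. For almost all parameters, nine samples leave the average undetermined, and ten leave finitely many possibilities for all ten parameters.

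For five agents, the size used in [1], the threshold ranges from $25$ samples on a directed cycle to $40$ on the complete digraph. Without the input, $20$ samples determine the limit on every graph.

## 5. Conclusions

In this paper, we determined when one scalar stream of the state-decomposition algorithm with external input becomes informative. For almost all parameters, the Hankel test never stops. If the weights are unknown, the average remains undetermined before sample $m+4n$, and at that sample all parameters are determined up to finitely many possibilities. A longer finite record determines the network and the private values uniquely up to relabeling.

These results assume exact arithmetic and do not provide a numerically stable reconstruction method. We have not obtained an explicit bound for the horizon in Theorem 3. In particular, it remains open whether $m+4n+1$ samples give uniqueness up to relabeling when the graph is known.
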